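\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Recovery of Randomly Supported Sparse Signals from a Vanishing Fraction of their Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of its autocorrelation is needed to recover a sparse signal efficiently? Consider a real signal of length $n$ with $k=n^\kappa$ arbitrary non-zero values at random locations. Independently, each lag of the autocorrelation is kept with probability $k^{-\alpha}$, is replaced by an outlier with probability $n^{-\beta}$, and otherwise reads zero. For fixed exponents with $\alpha<\beta$ and $\kappa<(1-\alpha)/(2-\alpha)$, we recover the signal in polynomial time with high probability, from either the cyclic or the aperiodic autocorrelation. Thus $k^{1/(1-\kappa)+\eps}$ of the $\binom k2$ distances suffice, and any constant fraction suffices up to sparsity $n^{1/2-\eps}$. We also prove a lower bound with the same exponents against polynomial estimators of degree $n^{\Omega(1)}$. It holds for randomly sampled cyclic distances, even when spurious distances form a vanishing fraction of the data. Without a limit on computation, $k^{1+\eps}$ distances suffice for every $\kappa<1/2$, provided $\beta>\alpha\kappa$.
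\end{abstract}

\section{Introduction}

The Fourier magnitude of a signal carries the same information as its autocorrelation, and phase retrieval asks for the signal given either one. For a sparse signal, such as the atoms of a crystal \cite{millane}, the autocorrelation has a peak at each distance between two points of the support. Finding the points from these unlabeled distances is the turnpike problem on the line and the beltway problem on the cycle \cite{ssl}. Measured lists of peaks have omissions and false entries, and these make the problem NP-hard in the worst case \cite{cep}.

Random supports are more tractable. Jaganathan, Oymak and Hassibi \cite{joh12} recover a signal of length $n$ and sparsity $k=o(n^{1/3})$ by intersecting shifted copies of the distance set, and they point out that errors propagate through this procedure. Their later work reaches $k=O(n^{1/2-\eps})$ from exact aperiodic data \cite{jh,joh13}. With errors, the guarantee drops to $k=O(n^{1/4-\eps})$. It also requires that the largest distance survive and that each point lose only a bounded number of its $k-1$ distances \cite[Theorem IV.1]{joh13}.

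Optimization methods for uncertain distances appear in \cite{hd,emk}. Connelly, Gortler and Theran \cite{cgt} use lattice reduction to recover random points from the $m$ edge lengths of any 3-connected graph, on a grid of size at least $2^{m^2}$. For the cyclic problem, stability is studied in \cite{zz} and computational difficulty in \cite{elser,bms}.

Here we let almost all of the distances disappear. Let $k=n^\kappa$, let the support be random, let distances survive independently with probability $k^{-\alpha}$, and let spurious ones appear independently with density $n^{-\beta}$. We prove three results.
\begin{enumerate}[(i)]
\item If $\kappa<1/2$, $\alpha<1$ and $\beta>\alpha\kappa$, the data determine the support with high probability (Theorem \ref{unique}).
\item The support, and then the values, can be recovered in polynomial time with high probability (Theorem \ref{main}) if
\begin{equation}\label{easy}
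\alpha<\beta\qquad\text{and}\qquad \kappa<\frac{1-\alpha}{2-\alpha}.
\end{equation}
\item For sampled cyclic distances, low-degree polynomials fail when either inequality is reversed (Theorem \ref{hard}). This bound needs some spurious distances. When the second inequality is reversed, a vanishing fraction of the data is enough.
\end{enumerate}
The second condition in (\ref{easy}) says that polynomially more than $k^{1/(1-\kappa)}$ distances survive. At the sparsity $n^{1/3}$ of \cite{joh12}, this number is $k^{3/2}$. It reaches $k^2$ exactly at $k=\sqrt n$, so the familiar square-root barrier is the endpoint of a threshold curve. Taking $\alpha=0$, we can lose any fixed proportion of the distances, gain $n^{1-\eps}$ false ones, and still reach sparsity $n^{1/2-\eps}$.

The algorithm adapts the caterpillar trees that Bhaskara et al.\ \cite{bccfv} used to find dense subgraphs, and (\ref{easy}) is the analogue of their log-density condition. The analysis for random graphs does not transfer directly. The graph defined by a distance set is translation invariant, and its edges satisfy many additive identities that create false copies of a test graph. We control these by accepting only copies whose vertices satisfy no small linear relation.

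The lower bound builds on the cumulant method of Schramm and Wein \cite{sw}. Dhawan, Mao and Wein \cite{dmw} reached the log-density threshold for detection by conditioning on the absence of very dense subgraphs. In our problem, small dense pieces that do occur also obstruct the method. We reveal their shapes and contract them, by a closure operation in the spirit of \cite{ss}.

Section 2 sets up the models and the properties of random supports. Section 3 proves uniqueness, and Section 4 develops the algorithm. Section 5 proves the lower bound and lists what remains open. Two probabilistic lemmas are proved in the Appendix.

\section{Theory}

Let $[n]=\{0,\dots,n-1\}$. In the \emph{aperiodic} case, arithmetic is in $\Z$. In the \emph{cyclic} case it is in $\Z_n$, and $|t|$ is the distance from $t$ to $0$ along the cycle. The support is $U=\{u_1,\dots,u_k\}$, where the $u_i$ are independent and uniform in $[n]$. The signal has a real value $x_i\ne0$ at $u_i$, which may depend on $U$ in any way. For a lag $t>0$, put
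\[
\mu_t=\#\{i<j:|u_i-u_j|=t\},\qquad a_t=\sum_{i<j:\,|u_i-u_j|=t}x_ix_j .
\]
Thus $(a_t)$ is the autocorrelation, apart from a factor $2$ at the cyclic lag $n/2$. As in \cite{joh12}, a pair is \emph{good} if its lag $t$ has $\mu_t=1$. We call that lag good as well. A \emph{copy} of $U$ is a set $c+U$ or $c-U$. The set of non-zero distances of a set $A$ is written $\Delta(A)$.

Throughout, the exponents are fixed and
\[
k=n^{\kappa+o(1)},\qquad q=k^{-\alpha+o(1)},\qquad \rho=n^{-\beta+o(1)},
\]
with $0<\kappa<1$ and $0\le\alpha<1$. The value $\beta=\infty$ stands for $\rho=0$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$. We consider two kinds of data $y=(y_t)$.

\medskip\noindent\textbf{Signal model.} Each lag is independently \emph{kept} with probability $q$, \emph{corrupted} with probability $\rho$, or \emph{erased}. A kept lag reads $y_t=a_te^{\tau_t}$ with $|\tau_t|\le\tau$. A corrupted lag reads an arbitrary non-zero number, and an erased lag reads $0$. An adversary chooses the $\tau_t$ and the corrupted values. We are not told which lags are of which kind.

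\medskip\noindent\textbf{Distance model.} Each pair $i<j$ is retained independently with probability $q$. Then $y_t$ is the number of retained pairs at distance $t$, plus an independent Poisson variable of mean $\rho$.

\medskip
Let $W=\{t:y_t\neq0\}$. In both models, given the signal, the events $t\in W$ are independent, and
\begin{equation}\label{model}
P(t\in W)\le q\mu_t+\rho\ \text{ for all }t,\qquad P(t\in W)\ge q\ \text{ for good }t.
\end{equation}
Support recovery will use only these properties.

\begin{lem}\label{typical}
Let $\kappa<1/2$. There are constants $C$ and $R$ such that the following hold with high probability.
\begin{enumerate}[(i)]
\item The $u_i$ are distinct, and each non-zero element has at most $C$ representations as $u_i-u_j$.
\item Each point of $U$ lies in $o(k)$ pairs that are not good. For each $z\notin U$, there are $o(k)$ indices $i$ with $z-u_i\in U-U$. Both bounds are uniform.
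\item Each $R$-element set $Y$ with $Y-Y\subseteq U-U$ has three points in a common copy of $U$.
\end{enumerate}
\end{lem}

We call such a support \emph{typical}. The next lemma finds small graphs inside it.

\begin{lem}\label{extend}
Let $F$ be a fixed graph whose vertices are divided into roots and $v_F$ inner vertices, with $b_F\ge1$ edges. Suppose that any $j\ge0$ inner vertices span, together with the roots, at most $\lambda j$ edges, where $\alpha\lambda<1$. Fix a typical $U$, an injection of the roots into $U$, and a family of $(1-o(1))k^{v_F}$ injections $V(F)\to U$ extending it. Select each good pair independently with probability $q$. Then, with probability $1-\exp(-k^{\Omega(1)})$, at least $\frac34k^{v_F}q^{b_F}$ members of the family send every edge to a selected pair.
\end{lem}

Both proofs are in the Appendix.

\section{Unique Recovery}

We first show that a set far from every copy of $U$ must miss many distances of $U$. For a $k$-element set $A$, let $d(A)$ be the minimum of $|A\setminus U'|$ over all copies $U'$ of $U$.

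\begin{lem}\label{distance}
Let $\kappa<1/2$. There is $c_0>0$ such that, for large $n$ and typical $U$, every $k$-element set $A$ has at least $c_0k\,d(A)$ good lags missing from $\Delta(A)$.
\end{lem}

\begin{proof}
Let $\eps>0$ be a small constant. Since $d(A)\le k$, we may assume that at most $\eps k^2$ good lags are missing. There are $(1-o(1))\binom k2$ good lags. Hence at most $(\eps+o(1))k^2$ pairs of $A$ have a difference outside $U-U$. Call these pairs \emph{foreign}.

If $\eps$ is small enough, at least half of the $R$-element subsets of $A$ contain no foreign pair. By Lemma \ref{typical}(iii), a fraction at least $1/(2\binom R3)$ of the triples of $A$ lie in a copy of $U$. Some pair of $A$ therefore belongs to at least $(k-2)/(2\binom R3)$ such triples. By (i), this pair lies in at most $2C$ copies. So one copy contains at least $\eta k$ points of $A$, where $\eta>0$ does not depend on $\eps$. After shifting and reflecting $A$, this copy is $U$.

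Let $j=|A\setminus U|$. By (ii), each point of $A\setminus U$ forms at least $(\eta-o(1))k$ foreign pairs with $A\cap U$. Thus $j\le(\eps/\eta+o(1))k\le k/10$ for small $\eps$.

At least $j(k-j-o(k))$ good pairs join $U\setminus A$ to $U\cap A$. None of their lags occurs within $U\cap A$. By (ii), the other pairs of $A$ supply at most $o(jk)+j^2/2$ of these lags. So at least $jk/2\ge k\,d(A)/2$ good lags are missing.
\end{proof}

\begin{thm}\label{unique}
Let $\kappa<1/2$, $\alpha<1$ and $\beta>\alpha\kappa$. In either model, cyclic or aperiodic, with high probability every $k$-element set $A\subseteq[n]$ that maximizes $|W\cap\Delta(A)|$ is a copy of $U$.
\end{thm}

\begin{proof}
Fix a typical $U$ and a set $A$ with $d(A)=j\ge1$. Shift and reflect $A$ so that $|A\setminus U|=j$. Since $j\le k-1$, the set $A$ meets $U$, and so there are at most $(3nk)^j$ such sets.

By Lemma \ref{distance} and (\ref{model}), the number of elements of $W$ in $\Delta(U)\setminus\Delta(A)$ has mean at least $c_0qkj$. The number in $\Delta(A)\setminus\Delta(U)$ has mean at most $\rho kj=o(qkj)$. Both are sums of independent indicators. Comparing each with $c_0qkj/2$, Chernoff's bound shows that $A$ scores at least as well as $U$ with probability at most $2\exp(-c_0qkj/8)$. As $qk/\log n\to\infty$, the sum over all $A$ and $j$ tends to $0$.
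\end{proof}

\section{Recovery Algorithm}

Assume (\ref{easy}), which implies the hypotheses of Theorem \ref{unique}. To find the support, it is then enough to produce a polynomial-size list of sets that contains $U$. Put
\[
\theta=\min\{\beta,\ 1-\kappa(2-\alpha)\}.
\]
Both $\rho$ and $qk^2/n$ are at most $n^{-\theta+o(1)}$, and (\ref{easy}) says exactly that $\alpha<\theta$. Fix positive integers $v<b$ with $\alpha<v/b<\theta$, and set
\[
\eps=\min\{\theta-v/b,\ 1/4\},\qquad L=\lceil4/\eps\rceil .
\]
Fix also $\alpha'\in(\alpha,v/b)$ with $v-\alpha'b\le\eps$. We use a balanced tree of the kind found in \cite{bccfv,bc}.

\begin{lem}\label{tree}
There is a tree $T$ with $v$ inner vertices and $b$ edges, all its other vertices being leaves, in which every set $B$ of inner vertices touches at least $|B|b/v$ edges.
\end{lem}

\begin{proof}
Take a path on the inner vertices $1,\dots,v$ and extend it by a leaf at each end. Let $r=(b-v)/v$. For $l=1,\dots,b-v-1$, attach a leaf to the vertex $i$ with $(i-1)r<l\le ir$. A run of $j$ consecutive inner vertices touches $j+1$ path edges and at least $jr-1$ other edges, hence at least $jb/v$ edges. Different maximal runs of $B$ touch disjoint sets of edges.
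\end{proof}

Choose one leaf of $T$, and glue $L$ copies of $T$ together at that leaf. The result is a tree $H$. The glued vertex is its \emph{apex}. Its $s=L(b-v)$ leaves are its \emph{seeds}, numbered $1,\dots,s$. The other $vL$ vertices are \emph{inner}.

A \emph{placement} is a map $p:V(H)\to[n]$. It is \emph{dissociated} if $\sum_wc_wp_w\ne0$ for all integers $c_w$, not all zero, with $|c_w|\le bL+1$. It \emph{fits} a set of lags if $|p_w-p_{w'}|$ lies in that set for every edge $ww'$ of $H$.

\begin{algorithm}[h]
\caption{}\label{algo}
\textbf{Input:} The data $y$, the numbers $n,k$ and the exponents.\\
\textbf{Output:} A support and, in the signal model, the values on it.
\begin{itemize}
\item Form $W'$ by keeping each element of $W$ independently with probability $k^{\alpha-\alpha'}$.
\item For each $\sigma\in[n]^s$, enumerate the dissociated placements that fit $W'$ and put the seeds at $\sigma$. Let $A(\sigma)$ consist of their apex positions and the entries of $\sigma$ (Lemmas \ref{true} and \ref{false}).
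\item Among the sets $A(\sigma)$ of size $k$, return one that maximizes $|W\cap\Delta(A(\sigma))|$ (Theorem \ref{unique}).
\item Compute the values by medians along paths (Lemma \ref{values}).
\end{itemize}
\end{algorithm}

\subsection{Support Recovery}

We show that $A(\sigma)=U$ for $\sigma=(u_1,\dots,u_s)$. The set $W'$ satisfies (\ref{model}) with $q$ replaced by $q'=qk^{\alpha-\alpha'}=k^{-\alpha'+o(1)}$.

\begin{lem}\label{true}
With high probability, $U\subseteq A(u_1,\dots,u_s)$.
\end{lem}

\begin{proof}
With probability $1-O(k/n)$, none of the tuples $(u_1,\dots,u_s,u_i)$ with $i>s$ satisfies a forbidden relation. Assume this, and let $U$ be typical. Put the apex at $u_i$ and place the inner vertices in $U$ one at a time. At each step, only $O(1)$ positions create a forbidden relation. This gives $(1-o(1))k^{vL}$ dissociated placements.

Regard the apex and the seeds as roots. Applying Lemma \ref{tree} to the complement of a set of $j$ inner vertices, we see that the set spans at most $jb/v$ edges together with the roots. Since $\alpha'b/v<1$, Lemma \ref{extend} gives a placement that fits $W'$, except with probability $\exp(-k^{\Omega(1)})$. A union bound over $i$ finishes the proof.
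\end{proof}

To exclude other points, we must account for every way in which a placement can fit. Orient the edges of $H$, and let $p$ be a dissociated placement with seeds at $u_1,\dots,u_s$. An \emph{explanation} of $p$ either declares an edge $(w,w')$ spurious, or assigns to it an ordered pair of indices $(i,j)$ with $u_i-u_j=p_w-p_{w'}$.

The edges of $H$ have distinct non-zero lags under $p$. So the assigned pairs form a simple graph $H'$ on the indices, and we identify its edges with the edges of $H$ that they explain. The indices $1,\dots,s$ are the seeds of $H'$. Two edges that meet in $H$ need not meet in $H'$, but dissociation forces the following structure.

\begin{lem}\label{structure}
\begin{enumerate}[(i)]
\item $H'$ is a forest.
\item A path between two seeds in $H'$ uses the same edges, in the same directions, as the path between them in $H$.
\item If a component of $H'$ contains seeds from three different copies of $T$, the apex is placed in $U$.
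\end{enumerate}
\end{lem}

\begin{proof}
Summing along a cycle of $H'$ would give $\sum\pm(p_w-p_{w'})=0$, over distinct edges of $H$. Because $H$ is a tree, this relation is non-trivial, which contradicts dissociation. This proves (i).

Summing along a path between seeds $i$ and $j$ gives $\sum\pm(p_w-p_{w'})=p_i-p_j$. By dissociation, each vertex has the same coefficient on both sides. So the signed edges form a unit flow between $i$ and $j$ in $H$. In a tree, the only such flow is the path. This proves (ii).

For (iii), let the seeds be $i,j,l$, and take the edges common to the paths from $i$ to $j$ and from $i$ to $l$. In $H$ they form the path from $i$ to the apex. In the forest $H'$ they form a path from $i$ to some index $m$. By (ii), the two paths have the same total displacement, so the apex is at $u_m$.
\end{proof}

\begin{lem}\label{false}
With high probability, $A(u_1,\dots,u_s)\subseteq U$.
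\end{lem}

\begin{proof}
Give an explanation a factor $q'$ for each assigned edge and a factor $\rho$ for each spurious edge, and call the product its weight. By (\ref{model}), given the signal, the probability that $p$ fits $W'$ is at most the total weight of its explanations. We condition on $u_1,\dots,u_s$ and bound the expected total weight over placements with apex outside $U$.

Up to renaming the non-seed indices, there are $O(1)$ shapes of explanation. Fix a shape that can occur for such a placement. For each component of $H'$ with at least two seeds, define its \emph{core} as the union of the paths between those seeds. By Lemma \ref{structure}(ii), the same edges form the subtree of $H$ spanned by these seeds. The two trees have equally many edges and seeds, so they have the same number of non-seed vertices. Let $V$ be the sum of these numbers over all cores. Let $f$ be the number of edges of $H$ that lie in no core.

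Fix $p$, and sum over the names of the non-seed indices. Each non-seed index in a core has at most $k$ names and a prescribed position, so it contributes at most $k/n$. Each core edge contributes $q'$. Since $H'$ is a forest, its other edges can be ordered so that each one either attaches a new non-seed index or starts a component with two new non-seed indices. Such an edge contributes at most $q'k/n$ or $q'k^2/n$. A spurious edge contributes $\rho$. Thus each non-core edge contributes at most $n^{-\theta+o(1)}$.

There are at most $n^{1+vL}$ placements. So the shape contributes at most $n^{E+o(1)}$, where
\[
E=1+vL-(1-\kappa)V-\alpha'\kappa(bL-f)-\theta f .
\]

Now view the cores in $H$, where they are edge-disjoint. Let $g$ be the number of cores through the apex, and let $B$ be the set of inner vertices in no core. Then
\[
V\ge vL-|B|+g,\qquad |B|\le \frac vb f,\qquad L\le f+2g .
\]
The second inequality is Lemma \ref{tree}, since no edge touching $B$ is in a core. The third holds because, by Lemma \ref{structure}(iii), a core contains at most two of the $L$ edges at the apex. Using $\alpha'<v/b$ and $\kappa<1/2$, we obtain
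\begin{align*}
E&\le1+\kappa L(v-\alpha'b)+(1-\kappa)|B|+\alpha'\kappa f-\theta f-(1-\kappa)g\\
&\le1+\eps L/2-(\theta-v/b)f-g/2\\
&\le1+\eps L/2-\eps(f+2g)\ \le\ 1-\eps L/2\ \le\ -1 .
\end{align*}
Hence a point outside $U$ is accepted with probability at most $n^{-1+o(1)}$.
\end{proof}

\subsection{Signal Recovery}

Shifting or reflecting the signal does not change its autocorrelation, so we may now assume that $U$ is known. Consider the graph of good pairs whose lags are in $W$. The values can be read from alternating products in this graph, as in \cite{joh12}. We take medians to remove the outliers.

Fix an odd $\ell\ge3$ with $\ell(1-\alpha)>1$. To a path with successive lags $t_1,\dots,t_\ell$, assign the number
\[
y_{t_1}y_{t_2}^{-1}y_{t_3}\cdots y_{t_{\ell-1}}^{-1}y_{t_\ell}.
\]
For $i\ne j$, let $M_{ij}$ be a median of these numbers over all paths of length $\ell$ from $u_i$ to $u_j$.

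\begin{lem}\label{values}
In the signal model, with high probability, $e^{-\ell\tau}\le M_{ij}/(x_ix_j)\le e^{\ell\tau}$ for all $i\ne j$.
\end{lem}

\begin{proof}
If every lag of a path is kept, the product telescopes and satisfies these bounds. By Lemma \ref{extend} with $\lambda=\ell/(\ell-1)$, with high probability every pair is joined by at least $\frac34k^{\ell-1}q^\ell$ such paths.

The whole graph can be coupled to lie inside the binomial random graph $G(k,q+\rho)$. Spencer's theorem on extension counts \cite{spencer}, applied to a path rooted at its ends, states that if $k^{\ell-1}\pi^\ell/\log k\to\infty$, then with high probability every pair in $G(k,\pi)$ is joined by $(1+o(1))k^{\ell-1}\pi^\ell$ paths of length $\ell$. Since $\rho=o(q)$, the fully kept paths are a strict majority for every pair.
\end{proof}

Set $|\hat x_i|=|M_{ij}M_{il}/M_{jl}|^{1/2}$, with any two other indices $j,l$. Take $\hat x_1>0$, and give each other $\hat x_i$ the sign of $M_{1i}$.

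\begin{thm}[Main Theorem]\label{main}
Fix exponents with $0\le\alpha<\min\{1,\beta\}$ and $0<\kappa<(1-\alpha)/(2-\alpha)$. In either model, cyclic or aperiodic, Algorithm \ref{algo} uses $n^{O(1)}$ operations and returns a copy of $U$ with high probability. In the signal model, with high probability its values also satisfy
\[
e^{-3\ell\tau/2}\le \hat x_i/x_i\le e^{3\ell\tau/2}\qquad\text{for all }i,
\]
after a shift, a reflection and a global change of sign, as needed. In particular, recovery is exact when $\tau=0$.
\end{thm}

\begin{proof}
The tree $H$ and the length $\ell$ are fixed, so all the enumerations have polynomial size. By Lemmas \ref{true} and \ref{false}, the list of candidates contains $U$. Theorem \ref{unique} holds for all $k$-element subsets of $[n]$ at once, so the selected candidate is a copy of $U$. Lemma \ref{values} gives the bound on the values.
\end{proof}

\section{Computational Limits}

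A method that recovers $U$ also recovers every $\mu_t$. We show that, beyond the threshold, a low-degree polynomial in the data estimates $\mu_t$ essentially no better than a constant does. This is a standard form of evidence for average-case hardness \cite{sw}. It is not a lower bound against all polynomial-time algorithms.

Throughout this section we use the cyclic distance model, with $0<\alpha<1$, any $0<\kappa<1$, and
\begin{equation}\label{hardcond}
\beta<\min\{\alpha,\ 1-2\kappa(1-\alpha)\}.
\end{equation}
Here $\beta$ may be negative. We add the lag $0$ to the data, which can only help an estimator. Fix $\gamma$ strictly between the two sides of (\ref{hardcond}). Let $D=\lfloor n^c\rfloor$, where $c>0$ is sufficiently small in terms of the exponents.

Let $G$ be the graph of retained pairs on $\{1,\dots,k\}$. It is independent of the positions. Call a non-empty set $S$ of indices \emph{tight} if $\gamma\,e(S)\ge|S|-1$, where $e(S)$ is the number of edges of $G$ within $S$.

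\begin{lem}\label{clusters}
There is a constant $K$ such that, with probability $1-O(1/k)$, the graph $G$ determines a partition of the indices into tight sets of size at most $K$, called clusters, with the following property. Let $G'$ be the multigraph on the clusters formed by the edges between different clusters. Then every set $P$ of at most $D$ edges of $G'$ satisfies
\[
\delta(P):=r(P)-\gamma|P|\ge0,
\]
where $r(P)$ is the number of edges in a spanning forest of $P$.
\end{lem}

\begin{proof}
If $\gamma\le0$, take singletons. Otherwise, let $\eta=(\alpha-\gamma)/4$. For $j\le k^\eta$, the expected number of tight sets of size $j$ is at most
\[
k^j(j^2q)^{(j-1)/\gamma}\le k^{1-\eta'(j-1)}
\]
for a constant $\eta'>0$. So for a large constant $K$, with probability $1-O(1/k)$, no tight set has size in $(K,k^\eta]$.

Start from singletons. Whenever $j$ clusters, with $2\le j\le D+1$, have at least $(j-1)/\gamma$ edges between them, merge them, breaking ties by a fixed rule. The union is tight. Its size is at most $(D+1)K\le k^\eta$, and hence at most $K$. When no merge remains, each connected component of $P$ has $\delta\ge0$, and $\delta$ adds over components.
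\end{proof}

Fix a lag $0<t<n/2$, and put $\xi_{ij}=\mathbf 1\{|u_i-u_j|=t\}-2/n$. These variables are centered and pairwise independent, so
\[
\mu_t-\E\mu_t=\sum_{i<j}\xi_{ij},\qquad \Var\mu_t=(1+o(1))k^2/n .
\]
Let $\xi$ be the part of this sum over pairs in different clusters.

Write $\E'$ for expectation given $G$ and all the differences $u_i-u_j$ within clusters. Under this conditioning, each cluster is a rigid set with an independent uniform shift. For an edge $f$ of $G'$, let $t(f)$ be its lag. Take a formal variable $z_h$ for each lag $h$, and for edge sets $P$ of $G'$ define
\[
m_P=\E'\prod_{f\in P}z_{t(f)},\qquad m^{ij}_P=\E'\Big[\xi_{ij}\prod_{f\in P}z_{t(f)}\Big],\qquad
\Phi^{ij}=\frac{\sum_Pm_P^{ij}}{\sum_Pm_P}.
\]
The ratio is a formal power series. Let $\Phi$ be the sum of the $\Phi^{ij}$ over pairs in different clusters. In multi-index notation, put
\[
\Big\|\sum_\nu c_\nu z^\nu\Big\|_D^2=\sum_{|\nu|\le D}c_\nu^2\,\nu!\,\rho^{-|\nu|}.
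\]

\begin{lem}\label{dual}
Every polynomial $\psi$ of degree at most $D$ satisfies
\[
|\E'[\xi\psi(y)]|\le\|\Phi\|_D\,\big(\E'\psi(y)^2\big)^{1/2}.
\]
\end{lem}

\begin{proof}
Under the conditioning, $y$ is a fixed vector plus $X+N$. Here $X$ counts the lags of the edges of $G'$, and $N$ is the Poisson noise. Let $C_\nu$ be the products of Charlier polynomials, normalized so that
\[
\E[C_\nu(N)(1+z)^N]=z^\nu\,\E(1+z)^N .
\]
They are orthogonal, with $\E C_\nu(N)^2=\nu!\rho^{-|\nu|}$. (In one variable, $C_j$ is the $j$th derivative in $\rho$ of the Poisson mass function, divided by that function.)

Let $c_\nu$ be the coefficients of $\Phi$, and put $\zeta=\sum_{|\nu|\le D}c_\nu C_\nu(N)$. Then $\E'\zeta^2=\|\Phi\|_D^2$. By definition,
\[
\Phi\cdot\E'(1+z)^X=\E'[\xi(1+z)^X].
\]
Hence $\E'[\zeta(1+z)^{X+N}]$ and $\E'[\xi(1+z)^{X+N}]$ agree up to degree $D$. The coefficients $\binom{X+N}{\nu}$ with $|\nu|\le D$ span the polynomials in $y$ of degree at most $D$. So $\E'[\xi\psi(y)]=\E'[\zeta\psi(y)]$, and the Cauchy--Schwarz inequality applies.
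\end{proof}

\begin{lem}\label{expansion}
For large $n$, whenever the partition of Lemma \ref{clusters} exists,
\[
\|\Phi\|_D\le\Lambda(G):=\sum_{i,j,Q}n^{-(1+\delta(Q))/2}.
\]
The sum is over pairs $i<j$ in different clusters, and connected sets $Q$ of at most $D$ edges of $G'$ that meet the clusters of both $i$ and $j$.
\end{lem}

\begin{proof}
Since $m_\emptyset=1$ and $m^{ij}_\emptyset=0$, expanding the denominator gives
\begin{equation}\label{series}
\Phi^{ij}=\sum_{l\ge0}(-1)^l\sum_{P_0,\dots,P_l\ne\emptyset}m^{ij}_{P_0}m_{P_1}\cdots m_{P_l}.
\end{equation}
Let $\Phi_Q^{ij}$ collect the terms with $P_0\cup\dots\cup P_l=Q$. Then $\sum_{Q'\subseteq Q}\Phi^{ij}_{Q'}$ is the ratio that defines $\Phi^{ij}$, computed with the edge set $Q$ in place of $G'$.

Suppose that a component $Q_1$ of $Q$ fails to meet both clusters. If it meets exactly one, the ratio is zero for every $Q'\subseteq Q$. Indeed, a uniform shift of all the clusters of $Q_1$ preserves the lags in $Q$ and makes $u_i-u_j$ uniform. If it meets neither, the edges in $Q_1$ contribute the same independent factor to the numerator and the denominator. In both cases, the ratio for $Q'$ does not depend on $Q'\cap Q_1$. Inclusion--exclusion gives $\Phi_Q^{ij}=0$.

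Now take a term of (\ref{series}) with union $Q$ and degree $d=\sum_m|P_m|\le D$. Write it as $\sum S(h_1,\dots,h_d)z_{h_1}\cdots z_{h_d}$, where $S$ is a tensor product with one factor for each $P_m$. By Cauchy--Schwarz, its squared norm is at most $d!\,\rho^{-d}\sum S^2$.

For $m\ge1$, the factor is the joint distribution of the lags of $P_m$. Differences along a spanning forest are independent and uniform, so each entry is at most $(2/n)^{r(P_m)}$. The entries sum to $1$, so the same number bounds the sum of their squares. For $m=0$, the entries are at most $(2/n)^{r(P_0)}$ in absolute value, and their absolute values sum to at most $\E'|\xi_{ij}|\le4/n$. The squared norm of the term is therefore at most
\[
\frac4n\Big(\frac{2D}{\rho n^\gamma}\Big)^d\,n^{-\sum_m\delta(P_m)} .
\]

Graph rank is submodular, so $\delta$ is too. By Lemma \ref{clusters}, $\delta$ is non-negative on the subsets of $Q$. Hence $\sum_m\delta(P_m)\ge\delta(Q)$. At most $(2D)^d$ terms have union $Q$ and degree $d$. Finally, $\rho n^\gamma=n^{\gamma-\beta+o(1)}$. For $c<(\gamma-\beta)/3$, summing over $d\ge1$ gives $\|\Phi_Q^{ij}\|_D\le n^{-(1+\delta(Q))/2}$.
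\end{proof}

Set $\Lambda(G)=0$ when the event of Lemma \ref{clusters} fails.

\begin{lem}\label{count}
There is $\eta>0$, independent of the small constant $c$, such that $\E\Lambda(G)\le n^{-\eta}k/\sqrt n$ for large $n$.
\end{lem}

\begin{proof}
Consider the triples $(i,j,Q)$ in which $Q$ has $h$ edges and meets $w$ clusters. Since $Q$ is connected and $\delta(Q)\ge0$, we have $\gamma h\le w-1\le h$.

The expected number of tight sets of size at most $K$ is $O(k)$. For $\gamma>0$ this follows from $kq^{1/\gamma}\le1$, and for $\gamma\le0$ only singletons are tight. Disjoint sets are tight independently of one another and of the edges between them. Given $w$ such sets, there are at most $(wK)^{2h+2}$ choices of $i$, $j$ and $h$ pairs between the sets. The expected number of triples is thus at most $(C_1D^4)^hk^wq^h$, for a constant $C_1$.

Put $\lambda=(w-1)/h\in[\gamma,1]$. These triples contribute at most
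\[
\frac k{\sqrt n}\Big(C_1D^4\,n^{\chi(\lambda)+o(1)}\Big)^h,\qquad
\chi(\lambda)=\Big(\kappa-\frac12\Big)\lambda+\frac\gamma2-\alpha\kappa .
\]
The function $\chi$ is affine, and it is negative at both endpoints:
\[
\chi(\gamma)=\kappa(\gamma-\alpha)<0,\qquad \chi(1)=\tfrac12\big(\gamma-1+2\kappa(1-\alpha)\big)<0 .
\]
For small $c$, summing over $h\ge1$ and $w\le h+1$ gives the claim.
\end{proof}

\begin{thm}\label{hard}
In the cyclic distance model, let $0<\kappa<1$ and $0<\alpha<1$, and assume (\ref{hardcond}). There is $c>0$ such that, for large $n$, every lag $0<t<n/2$ and every polynomial $\psi$ of degree at most $n^c$ satisfy
\[
\E\big(\psi(y)-\mu_t\big)^2\ge(1-n^{-c})\Var\mu_t .
\]
\end{thm}

\begin{proof}
Let $\mathcal G$ be the event that the partition exists and $\Lambda(G)\le n^{-\eta/2}k/\sqrt n$. It depends only on $G$. By Lemma \ref{clusters}, Lemma \ref{count} and Markov's inequality, it has probability $1-n^{-\Omega(1)}$.

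Only $O(k)$ pairs lie within clusters, and the $\xi_{ij}$ remain pairwise independent given $G$. Therefore
\[
\E\big(\mu_t-\E\mu_t-\xi\mathbf 1_{\mathcal G}\big)^2\le n^{-\Omega(1)}\Var\mu_t .
\]
Put $\phi=\psi(y)-\E\mu_t$. Applying Lemmas \ref{dual} and \ref{expansion} on $\mathcal G$, and Cauchy--Schwarz to the remainder, we get
\[
\big|\E[(\mu_t-\E\mu_t)\phi]\big|\le\omega\,(\Var\mu_t)^{1/2}(\E\phi^2)^{1/2},\qquad\omega=n^{-\Omega(1)} .
\]
Expanding the square gives $\E(\psi(y)-\mu_t)^2\ge(1-\omega^2)\Var\mu_t$. Decrease $c$ if necessary.
\end{proof}

To compare the theorems, put $\beta_0=1-\kappa(2-\alpha)$. The retained distances number $n^{1-\beta_0+o(1)}$, and $\beta_0<1-2\kappa(1-\alpha)$ when $\alpha>0$. Three consequences follow for the cyclic distance model with $\alpha>0$.
\begin{itemize}
\item Suppose $\beta\le\beta_0$, so that spurious distances are at least as numerous as true ones, up to a factor $n^{o(1)}$. Then recovery takes polynomial time if $\alpha<\beta$, and low-degree estimation fails if $\alpha>\beta$.
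\item Suppose $\kappa>(1-\alpha)/(2-\alpha)$, that is, $\beta_0<\alpha$. Then (\ref{hardcond}) holds for some $\beta>\beta_0$. So low-degree estimation fails even though only a vanishing fraction of the data is spurious. This covers every $\kappa\ge1/2$, however small $\alpha$ is.
\item If in addition $\kappa<1/2$, then $\beta_0>\alpha\kappa$, and Theorem \ref{unique} applies to the same data. Thus, with between $k^{1+\eps}$ and $k^{1/(1-\kappa)-\eps}$ true distances and this small amount of noise, the support is determined but low-degree estimation fails.
\end{itemize}

Several questions remain open. The lower bound does not cover aperiodic data, or data with no spurious distances at all. Algorithm \ref{algo} is not itself a low-degree polynomial, so the two bounds match in their exponents but concern different classes of methods. Finally, the exponent of the running time is large and grows near the boundary of (\ref{easy}), and we make no claim of practical efficiency.

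\section{Appendix}

\subsection{Proof of Lemma \ref{typical}}

(i) Two points coincide with probability $O(k^2/n)=o(1)$. The probability that some value is the difference of $j$ disjoint pairs, or the sum of $j$ disjoint pairs, is $O(n(k^2/n)^j)$. This is $o(1)$ for a large constant $j$. When the points are distinct, the pairs with a given difference or a given sum form a graph of maximum degree at most $2$. Also, $2u_i$ takes each value at most twice. So every non-zero difference, and every sum, has at most $C$ representations.

(ii) For a given $z$, consider the triples $(i,j,l)$ with $l\notin\{i,j\}$ and $z=u_i+u_j-u_l$. Let $m=\lceil6k^3/n+2\log_2n\rceil$. The probability that there are $m$ such triples with disjoint index sets is at most
\[
(k^3/n)^m/m!\le2^{-m}\le n^{-2}.
\]
So with high probability this happens for none of the $O(n)$ possible values of $z$. By the bounds on sums and differences, each index lies in at most $3C$ triples for a given $z$. Every triple meets a maximal disjoint family, so there are at most $9Cm=o(k)$ triples.

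If $z\notin U$, each $i$ with $z-u_i\in U-U$ gives such a triple. If $z\in U$, so does each $i$ for which the pair $\{z,u_i\}$ is not good.

(iii) Fix $j\ge4$ with $(1/2-\kappa)\binom j2>j$. List $Y$ as $p_1,\dots,p_R$, and for $r<r'$ choose indices with
\[
p_r-p_{r'}=u_{\phi(r,r')}-u_{\phi'(r,r')}.
\]
By the canonical Ramsey theorem of Erd\H{o}s and Rado \cite{er}, if $R$ is large in terms of $j$, there is a $j$-element subset on whose pairs $\phi$ is either injective or a function of at most one of its two arguments.

In the second case, $\phi$ is constant on the pairs containing the first element, or on the pairs containing the last. The other $j-1\ge3$ points then lie in one copy of $U$.

In the first case, the pairs $\{\phi,\phi'\}$ form a graph with $w\ge\binom j2$ vertices, none isolated. It has a spanning forest with at least $w/2$ edges. For prescribed differences, the equations along this forest hold with probability at most $n^{-w/2}$. There are $O(n^{j-1})$ choices of the $j$ points up to a shift, and $O(k^w)$ choices of the indices. So this case occurs for some $Y$ with probability $O\big(n^{j-1}(k/\sqrt n)^{\binom j2}\big)=o(1)$. \qed

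\subsection{Proof of Lemma \ref{extend}}

The hypothesis with $j=0$ says that no edge joins two roots. By Lemma \ref{typical}(ii), only $o(k^{v_F})$ members of the family use a pair that is not good. Discard them, and let $Z$ count the remaining members whose edges are all selected. Then $\E Z=(1-o(1))k^{v_F}q^{b_F}$.

Janson's inequality \cite{janson} states that
\[
P\big(Z\le(1-\eta)\E Z\big)\le\exp\big(-\eta^2(\E Z)^2/(2\Sigma)\big).
\]
Here $\Sigma$ is the sum, over ordered pairs of members that share an edge, equal members included, of the probability that both are counted. Two such members share the images of $j\ge1$ inner vertices, and hence at most $\lambda j$ edges. Therefore
\[
\Sigma/(\E Z)^2=O\Big(\sum_{j=1}^{v_F}(kq^\lambda)^{-j}\Big)=k^{-\Omega(1)} .
\]
Taking $\eta=1/5$ proves the lemma. \qed

\end{document}
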